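# Probably Almost Discriminative Learning of Decision Lists: A Hierarchy of Sample Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Yamanishi's PAD (Probably Almost Discriminative) model, one tests whether labels follow a known stochastic rule or some distant rule of a given class, with the distribution of instances unknown. For stochastic decision lists on $n$ variables with at most $s$ literals per term, his MDL test uses about $n^s$ examples, which is enough to learn the list. We ask which lists can be detected before they can be learned.

For converging lists, which include monotone lists and noisy deterministic lists, the answer depends on the number $r$ of alternating blocks. For fixed $r$, $s$ and separation $\varepsilon\le1/8$, we show that the test sample complexity is
$$\tilde\Theta\big(n^{4rs/(4r+1)}\big).$$
For $s=1$ the exponents are $4/5,\ 8/9,\ 12/13,\dots$, although learning takes $\tilde\Theta(n)$ examples for every $r$. With $O(\ln n)$ blocks the saving disappears: $\Omega(n^s/(\varepsilon\ln^6 n))$ examples are needed even to tell a list from a fair coin. The MDL test is therefore optimal for unrestricted lists up to logarithmic factors.

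**Keywords:** PAD-learning, stochastic decision list, distribution-free testing, sample complexity, bounded indistinguishability

## 1. Introduction

### 1.1. Basic problem

Suppose that instances come from an unknown distribution $Q$ on $\{0,1\}^n$ and that we hold a model $P^*$ of their labels. We suspect that the labels really follow some stochastic decision list $\tilde P$ far from $P^*$. How many examples does it take to confirm the suspicion?

Yamanishi (1995) rejects $P^*$ when some list compresses the labels better than $P^*$ does. His sample bound pays for a description of the whole list, although the output is a single bit. We ask when that payment is necessary. The answer turns on a feature that hardly affects the description length, namely how often the list changes the direction of its prediction.

### 1.2. Purposes of this paper

Our first aim is to find the exponent of the test sample complexity for each fixed number of such changes. This takes an algorithm that works with too few examples to learn the list, and a matching lower bound. Our second aim is to decide whether any polynomial saving survives for unrestricted lists.

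### 1.3. Related work

For constant error probabilities, Yamanishi (1995, Corollary 7) gives the upper bound
$$O\big(\varepsilon^{-2}+(n^s/\varepsilon)\ln(n/\varepsilon)\big)\tag{1}$$
for lists whose probabilities are bounded away from 0 and 1. He proves no lower bound. One can be read off from closeness testing, which on $D$ points takes $\Theta(D^{2/3})$ samples (Batu et al., 2013; Valiant, 2011; Chan et al., 2014). A monotone list realizes any rule on the strings of weight $s$, so $\Omega(n^{2s/3})$ examples are needed. We know of no published result that narrows the range between the exponents $2s/3$ and $s$.

Kong and Valiant (2018) detect linear and logistic signals from sublinear samples when the instances are linear images of product distributions. Their exponents depend on accuracy and conditioning, and they show that linearly many samples are needed without norm bounds. Bun, Desai and Ferreira Pinto (2026) test identity against a class of distinguishers. Their reference distribution is completely known, and their general bounds leave a quadratic gap. Vadhan (2017) and Kothari and Livni (2018) relate distinguishing from random labels to learning, up to polynomial factors.

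Testing *membership* in a class is a different problem. From samples it costs $\tilde\Omega(n)$ for halfspaces (Blais, Ferreira Pinto & Harms, 2021), for decision lists, and already for conjunctions (Chen, Fei & Patel, 2024). No hierarchy of the present kind arises there.

Several of our tools are borrowed. Setting aside frequent elements before counting collisions goes back to Batu et al. (2013), and Diakonikolas and Kane (2016) use a preliminary sample for a similar purpose. Repeated removal of atypical instances appears in Blum et al. (1998). Lemma 11 below is a quantitative dual form of Beigel's (1994) ODD-MAX-BIT bound. Thaler (2016) constructs such duals, and Bogdanov et al. (2016) interpret duals as locally indistinguishable distributions. Hiding rare elements among frequent ones underlies the closeness lower bound, and comparing Gaussian mixtures through moments is standard (Cai & Low, 2011). The parts we believe to be new are the quota procedure with its block-by-block analysis, and a masking construction that loses only logarithmic factors.

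### 1.4. Summary of results

For converging lists with $r$ blocks, Theorem 5 gives the upper bound $\tilde O(n^{4rs/(4r+1)})$ against every null rule bounded away from 0 and 1. Theorem 10 matches it, even when the null rule is a fair coin. Theorem 14 shows that (1) is tight up to logarithmic factors for unrestricted lists.

The algorithm runs in polynomial time for $r=1$. For $r\ge2$ we bound only its sample size.

### 1.5. Organization of paper

Sections 2 and 3 fix the model and the classes. Section 4 contains the algorithm and Section 5 the matching lower bound. Section 6 treats unrestricted lists, and Section 7 lists what is left unresolved.

## 2. PAD-learning model

We identify a stochastic rule with the function $P(x)=P(Y=1\mid x)$ on $\mathcal X=\{0,1\}^n$. Fix $\gamma\ge2$, and let $\mathcal C_\gamma$ consist of the rules with values in $[1/\gamma,1-1/\gamma]$. The distance $d(\tilde P,P^*)$ is the Kullback–Leibler divergence between the label distributions, averaged over $x\sim Q$.

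**Definition 1** (*Test Sample Complexity*; Yamanishi, 1995). An algorithm is given $P^*$, $\varepsilon$ and $m$ independent examples, and accepts or rejects. Let $m_0(\mathcal C;\varepsilon,\delta)$ be the least $m$ for which some algorithm has the following property. For all $Q$, all $P^*\in\mathcal C_\gamma$ and all $\tilde P\in\mathcal C$ with $d(\tilde P,P^*)>\varepsilon$:

- it rejects examples from $QP^*$ with probability at most $\delta$ (Type 1 error);
- it accepts examples from $Q\tilde P$ with probability at most $\delta$ (Type 2 error).

The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\ln n$, which may depend on $r$ and $s$.

## 3. Preliminaries

Let $A_1,\dots,A_N\subseteq\mathcal X$ be the sets defined by the terms with at most $s$ literals, so that $3\le N\le(2n+1)^s$. For $F\subseteq[N]$, put $A_F=\bigcup_{i\in F}A_i$. A stochastic decision list
$$(t_1,p_1),\dots,(t_\ell,p_\ell),(\mathbf{true},p_{\ell+1})$$
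assigns to $x$ the probability attached to the first term that $x$ satisfies.

**Definition 2** (*Converging Lists and Blocks*). Following Kearns and Schapire (1994), a list is *$\omega$-converging* if $|p_1-\omega|\ge\dots\ge|p_{\ell+1}-\omega|$. It has *$r$ blocks* if $p_1,\dots,p_\ell$ can be cut into at most $r$ consecutive segments, each lying in $[0,\omega]$ or in $[\omega,1]$. Let $\mathcal L^s_r$ be the class of lists that are $\omega$-converging with $r$ blocks for some $\omega\in[0,1]$.

The algorithm is not told $\omega$. Lists with monotone probabilities belong to $\mathcal L^s_1$. A deterministic list has $r$ blocks if its non-default outputs form at most $r$ runs. It stays in $\mathcal L_r^s$ when its labels pass through any binary channel.

Both lower bounds use the following observation.

**Lemma 3.** *Let $(Q,\lambda)$ be a random pair consisting of a distribution and a deterministic list with $r$ blocks. Draw the pair once, and then draw $m$ instances from $Q$. Suppose that labelling them by $\lambda$ and labelling them by fair coins give laws at total variation distance less than $1/3$. Then $m_0(\mathcal L_r^s;1/8,1/3)>m$, even if $P^*\equiv1/2$ and $\tilde P$ takes only the values $1/4$ and $3/4$.*

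**Proof.** Flip each label independently with probability $1/4$. This preserves fair coins and does not increase the variation distance. It turns $\lambda$ into a rule whose divergence from $1/2$ is $\frac34\ln\frac32+\frac14\ln\frac12>\frac18$. The two error probabilities of any algorithm, averaged over the pair, sum to more than $2/3$. □

## 4. Sample complexity bounds for $r$ blocks: Upper bound

### 4.1. The quota discrimination algorithm

The *residual* of an example is $Z=Y-P^*(X)$. It satisfies $|Z|\le1$ and $E[Z\mid X]=f(X)$, where $f=0$ under the null rule and $f=\tilde P-P^*$ under the alternative.

The idea is as follows. Given $m$ examples, we can set aside the frequent terms so that most instances satisfy only $W\approx N/m$ of the others. A block can then cancel the bias of a later block only if the later one is at most about $W$ times heavier. Some block of mass about $W^{1-r}$ or more therefore remains uncancelled, and a collision statistic detects it when $m\approx W^{4r}$.

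Set
$$\kappa=1/\lceil16\gamma/\varepsilon\rceil,\qquad \tau=\kappa^2,\qquad L=\lceil11r^2\ln N\rceil,\qquad K=\lceil(100rL/\tau)^4\rceil,$$
$$W=\lceil N^{1/(4r+1)}\rceil,\qquad m=K^{6r}W^{4r},\qquad D=2K\sqrt{NW}/m^2.$$
Since $\tau^2K\ge10^4L^2\sqrt K$ and $N\le e^L$, these choices give
$$2Ne^{-\tau^2K/8}\le\frac1K,\qquad K\ge\frac{20}{\tau^2},\qquad \frac{10rL}K\le\frac\tau{10},\qquad \frac{NK}{Wm}\le\frac1{K^2}.\tag{2}$$

**Definition 4** (*Quota Discrimination Algorithm*). Partition $[0,1]$ into intervals of length $\kappa$, and call their preimages under $P^*$ *buckets*. For each bucket $B$, draw $m$ examples and reject if the average of $Z1_B(X)$ has absolute value at least $\tau/2$. Then put $R=B$ and perform $L$ rounds of the following steps, always with fresh examples.

1. Declare all terms *open* and read $2m$ examples in order. Assign each example whose instance lies in $R$ to the first $W$ open terms it satisfies, or to all of them if there are fewer. A term *closes* when $K$ examples have been assigned to it. After the first $m$ examples, define
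$$R'=\{x\in R:\ x\text{ satisfies at most }W\text{ currently open terms}\}.$$
Let $O$ be the set of terms open after all $2m$ examples. Reject if the residuals assigned to some closed term sum to more than $\tau K/2$ in absolute value.

2. Draw $m$ examples. Reject if, for some $F\subseteq[N]$ and some sign $\sigma$,
$$\sum_{a:\,X_a\in R\cap A_F}(\sigma Z_a-\tau/2)>K(|F|+1).$$

3. Put $\psi(x)=(1[x\in A_i\cap R'])_{i\in O}$. Let $g_1,g_2$ be the averages of $Z\psi(X)$ over two batches of $m$ examples. Reject if $\langle g_1,g_2\rangle>KD$.

4. Replace $R$ by $R'$.

Accept if no rejection occurs.

In the analysis we let all rounds run even after a rejection.

### 4.2. Sample size bound

**Theorem 5.** *There is an absolute constant $C$ such that, for $0<\varepsilon\le1$ and $0<\delta\le1/3$,*
$$m_0(\mathcal L_r^s;\varepsilon,\delta)\le N^{4r/(4r+1)}\Big(\frac{r\gamma\ln N}{\varepsilon}\Big)^{Cr}\ln\frac1\delta.$$

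**Proof.** The algorithm uses $(5L+1)m/\kappa$ examples. We show that both error probabilities are at most $1/10$. A majority vote over $O(\ln(1/\delta))$ runs then gives the theorem.

The first lemma is the only place where convergence is used.

**Lemma 6.** *If $\tilde P\in\mathcal L_r^s$ and $d(\tilde P,P^*)>\varepsilon$, then some bucket $B$ satisfies one of the following.*

*(i) $|\int_Bf\,dQ|\ge\tau$.*

*(ii) There are $S_1,\dots,S_r\subseteq[N]$ and signs $\sigma_1,\dots,\sigma_r$ such that, with $U_0=\emptyset$ and $U_j=B\cap A_{S_1\cup\dots\cup S_j}$,*
$$Q(U_r)\ge\tau\qquad\text{and}\qquad \sigma_jf\ge\tau\ \text{ on }U_j\setminus U_{j-1}\quad(1\le j\le r).$$

**Proof of Lemma 6.** The divergence is at most $E[f^2/(P^*(1-P^*))]\le2\gamma E|f|$, so $E|f|>8\kappa$. Hence some bucket has $\int_B|f|\,dQ\ge4\kappa(Q(B)+\kappa)$.

Suppose that (i) fails for this bucket. The positive and negative parts of $f$ then each have integral at least $2\kappa Q(B)+\kappa^2$ over $B$. Thus both sets $E_\pm=B\cap\{\pm f>2\kappa\}$ have mass at least $\tau$.

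Let $p$ be the midpoint of the interval defining $B$. Call an index $i$ *high* if $p_i>p+3\kappa/2$ and *low* if $p_i<p-3\kappa/2$. Points of $E_+$ are decided by high indices, and points of $E_-$ by low ones. On $B$, a high index gives $f>\kappa$ and a low index gives $f<-\kappa$.

By symmetry assume $\omega\le p$, and let $i^*$ be the last high index. For $i\le i^*$, convergence gives $|p_i-\omega|>p-\omega+3\kappa/2$. So $i$ is high if $p_i\ge\omega$ and low if $p_i\le\omega$.

If $i^*\le\ell$, the terms $t_1,\dots,t_{i^*}$ cover $E_+$. Otherwise the default is high, and $t_1,\dots,t_\ell$ cover $E_-$. In either case the blocks of this prefix, padded with empty sets, satisfy (ii). □

The next three lemmas concern one round, conditionally on everything before it.

**Lemma 7.** *Except with probability $2/K$, we have $Q(R\setminus R')\le1/K$, and $Q(A_i\cap R')\le2K/m$ for all $i\in O$.*

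**Proof of Lemma 7.** Let $q_t$ be the mass of the points of $R$ that satisfy more than $W$ open terms after $t$ examples. The sequence $q_t$ is nonincreasing. Drawing such a point uses $W$ of the $NK$ possible assignments. Therefore
$$mE[q_m]\le E\sum_{t<m}q_t\le NK/W.$$
By (2) and Markov's inequality, $q_m=Q(R\setminus R')$ exceeds $1/K$ with probability at most $1/K$.

Now condition on the first $m$ examples. Every later example in $R'$ is assigned to all the open terms it satisfies. By Chernoff's bound, a term with $Q(A_i\cap R')>2K/m$ remains open with probability at most $e^{-K/4}$. A union bound and (2) finish the proof. □

**Lemma 8.** *Condition on an outcome of step 1 satisfying Lemma 7, and put $g=E[Z\psi(X)]$. If $g=0$, step 3 rejects with probability at most $1/K$. If $\|g\|_1\ge2KW^{3r+1}/m$, it rejects with probability at least $1-5/K$.*

**Proof of Lemma 8.** Put $\theta=2K/m$. Each $\psi(x)$ has at most $W$ ones, so $E[\psi\psi^{\mathsf T}]$ has row sums at most $W\theta$ and trace at most $N\theta$. This matrix dominates the covariance matrix $\Sigma$ of $Z\psi$. Thus $\|\Sigma\|\le W\theta$ and $\operatorname{tr}\Sigma^2\le NW\theta^2$. The statistic has mean $\|g\|_2^2$, and since $W\le N$ its variance is
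$$2g^{\mathsf T}\Sigma g/m+\operatorname{tr}\Sigma^2/m^2\le2D\|g\|_2^2+D^2.$$

Chebyshev's inequality gives the first assertion. It also gives the second whenever $\|g\|_2^2\ge2KD$. If instead $\|g\|_2^2<2KD$, then
$$\|g\|_1<\sqrt{2KDN}=2KN^{3/4}W^{1/4}/m\le2KW^{3r+1}/m.\qquad\square$$

**Lemma 9.** *In case (ii) of Lemma 6, put $a_j=Q(U_j\cap R)$ and $b_j=Q(U_j\cap R')$. Except with probability $10r/K$, the conclusion of Lemma 7 holds, and either the round rejects or*
$$b_j\le2K^3Wa_{j-1}+2K^2W^{3r+1}/m\qquad(1\le j\le r).\tag{3}$$

**Proof of Lemma 9.** Let $F_j=S_j\setminus O$ be the closed terms of block $j$. We bound their number, then the mass they cover, and then the mass covered by the open terms.

*Number of closed terms.* The assignments depend only on the instances. By Hoeffding's inequality and (2), except with probability $1/K$, every closed term has a residual sum less than $\tau K/2$ away from its mean given the instances. If step 1 does not reject, each term of $F_j$ must then have received an example from $U_{j-1}$, since otherwise that mean has absolute value at least $\tau K$.

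By Markov's inequality, except with probability $1/K$, at most $2mKa_{j-1}$ examples of step 1 lie in $U_{j-1}\cap R$. Each is assigned to at most $W$ terms. Hence
$$|F_j|\le2mKWa_{j-1}.\tag{4}$$

*Mass covered by closed terms.* Put $e_j=Q((R\cap A_{F_j})\setminus U_{j-1})$, and consider step 2 with $F=F_j$ and $\sigma=\sigma_j$. The contribution of one example has mean at least $\tau e_j/2-2a_{j-1}$ and second moment at most $4(e_j+a_{j-1})$. By Chebyshev's inequality, except with probability $1/K$, the sum is at least
$$m(\tau e_j/2-2a_{j-1})-2\sqrt{Km(e_j+a_{j-1})}\ \ge\ \tau me_j/4-3ma_{j-1}-4K/\tau.$$
Here we used $2\sqrt{Kx}\le\tau x/4+4K/\tau$. If step 2 does not reject, then (4) and $K\ge20/\tau^2$ give
$$e_j\le K^3Wa_{j-1}+K^2/m.\tag{5}$$

*Mass covered by open terms.* We have
$$\|g\|_1\ge\int_{R'}\sigma_jf(x)\,\big|\{i\in S_j\cap O:x\in A_i\}\big|\,dQ(x)\ge\tau(b_j-b_{j-1}-e_j)-Wb_{j-1}.\tag{6}$$
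Indeed, the integrand vanishes outside $U_j$ and is at least $-W$ on $U_{j-1}$. On $U_j\setminus U_{j-1}$ it is nonnegative, and it is at least $\tau$ at the points of that set outside $A_{F_j}$.

By Lemma 8, except with probability $5/K$, either step 3 rejects or $\|g\|_1<2KW^{3r+1}/m$. Substituting this bound, (5) and $b_{j-1}\le a_{j-1}$ into (6) gives (3). The exceptional probabilities, including those of Lemma 7, total at most $(2r+8)/K\le10r/K$. □

*Type 1 error.* Let $f=0$. The initial test on a bucket rejects with probability at most $4/(m\tau^2)\le1/K$. Step 1 rejects with probability at most $1/K$, by Hoeffding's inequality.

For step 2, Hoeffding's lemma gives $E[e^{\tau(\sigma Z-\tau/2)}\mid X]\le1$. As in the Kraft-inequality analysis of the MDL test, the rejection probability is at most
$$2\sum_Fe^{-\tau K(|F|+1)}=2e^{-\tau K}(1+e^{-\tau K})^N\le1/K.$$
Step 3 rejects with probability at most $3/K$, by Lemmas 7 and 8. The total over all buckets and rounds is at most $(5L+1)/(K\kappa)\le1/10$.

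*Type 2 error.* In case (i) of Lemma 6, the initial test rejects except with probability $1/K$. In case (ii), the conclusions of Lemma 9 hold in all $L$ rounds except with probability $1/10$. Suppose that they hold and that no round rejects. We derive a contradiction.

The quantity $\prod_{j=1}^r(Q(U_j\cap R)+1/m)$ lies in $[m^{-r},2^r]$, and none of its factors ever increases. The number of rounds in which some factor drops by a ratio greater than $K$ is therefore less than
$$r\ln(2m)/\ln K\le r(1+6r+4r\ln N)\le L.$$
So in some round $a_j\le K(b_j+1/m)$ for all $j$. In that round, (3) gives
$$a_j\le K^5\max\{Wa_{j-1},\,W^{3r+1}/m\}.$$
Since $a_0=0$, induction yields $a_j\le K^{5j}W^{3r+j}/m$. In particular $a_r\le1/K$.

On the other hand, each round removes mass at most $1/K$ from $R$. Hence $a_r\ge\tau-L/K>1/K$. This contradiction proves Theorem 5. □

The proof applies to any dictionary of $N\ge3$ sets. For $r=1$, inequality (4) says that $F_1$ is empty. Step 2 can then be omitted, and the algorithm runs in polynomial time, given the values of $P^*$ on the sample.

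## 5. Sample complexity bounds for $r$ blocks: Lower bound

**Theorem 10.** *For fixed $r,s\ge1$,*
$$m_0(\mathcal L_r^s;1/8,1/3)=\tilde\Omega\big(n^{4rs/(4r+1)}\big).$$
*This holds even if $P^*\equiv1/2$ and $\tilde P$ takes only the values $1/4$ and $3/4$.*

**Proof.** We first build a small list whose output is nearly independent of any few variables. We then hide many copies of it among irrelevant variables.

**Lemma 11.** *Let $r,s,k\ge1$ and $w\ge8k^2$ be integers, and put $\beta=(4k^2/w)^s$. Take $2rsw$ variables, divided into $s$ equal parts. There are a deterministic list $\lambda$ with $r$ blocks and distributions $\mu_0,\mu_1$ such that:*

*(a) each non-default term consists of one positive literal from each part;*

*(b) $\lambda=y$ on the support of $\mu_y$;*

*(c) the marginals of $\mu_0$ and $\mu_1$ on any $k$ variables have variation distance at most $\beta^r$;*

*(d) under either distribution, each variable equals 1 with probability at most $5k^2/w$.*

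**Proof of Lemma 11.** For signed measures, write $\nu\equiv\nu'$ if they give the same integral to every polynomial of degree at most $k$. This relation is preserved by sums and tensor products.

Let $e_j$ be the uniform distribution on strings of weight $j$ in $\{0,1\}^w$. By symmetrization (Minsky & Papert, 1969), the integral of a polynomial of degree at most $k$ against $e_j$ equals $q(j)$, for a univariate polynomial $q$ of degree at most $k$.

Put $M=\max_{[0,w]}|q|$. Markov's polynomial inequality gives $|q'|\le2k^2M/w$ on $[0,w]$. Every point of this interval is within 1 of $\{1,\dots,w\}$, so $M\le2\max_{1\le j\le w}|q(j)|$. Consequently
$$|q(1)-q(0)|\le(4k^2/w)\max_{1\le j\le w}|q(j)|.$$
By the Hahn–Banach theorem, there is a linear combination $e^*$ of $e_1,\dots,e_w$ with $e_1-e_0\equiv e^*$ and $\|e^*\|_1\le4k^2/w$.

Divide the variables into $r$ *units*, each having $w$ left and $w$ right variables in every part. On one unit, let $h$ be the disjunction of all terms that take one variable from each part and contain an even number of right variables. Let $\alpha_1$ turn on exactly one variable in each part, uniformly subject to an even number of them being right variables. Define $\alpha_0$ likewise with an odd number. Then $h=y$ on the support of $\alpha_y$, and
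$$\alpha_1-\alpha_0=2^{1-s}(e_1\otimes e_0-e_0\otimes e_1)^{\otimes s}\equiv2^{1-s}(e^*\otimes e_1-e_1\otimes e^*)^{\otimes s}.$$

The last measure has total mass zero and norm at most $2\beta$. On its support every part has a left variable on, so $h=1$ there. Adding the same multiple of $\alpha_1$ to its positive and negative parts, we obtain probability measures $\pi_\pm$ on $\{h=1\}$ with
$$\alpha_1-\alpha_0\equiv\beta(\pi_+-\pi_-).\tag{7}$$

Let $\lambda$ output the parity of the largest index of a unit on which $h=1$, taking that index to be 0 if there is none. This is a list with $r$ blocks satisfying (a). Define signed measures on the first $j$ units by $D_1=\alpha_0-\alpha_1$ and
$$D_{j+1}=D_j\otimes\alpha_0+(-1)^{j+1}\beta^j\,\pi_+^{\otimes(j-1)}\otimes(\pi_+\otimes\alpha_1-\pi_-\otimes\alpha_0).$$
We claim that
$$D_j\equiv(-\beta)^j\,\pi_+^{\otimes(j-1)}\otimes(\pi_+-\pi_-).\tag{8}$$
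For $j=1$ this is (7). Substituting (8) into the recursion gives $D_{j+1}\equiv(-1)^{j+1}\beta^j\pi_+^{\otimes j}\otimes(\alpha_1-\alpha_0)$, and (7) completes the induction.

When expanded, $D_r$ is a combination of $2r$ probability measures, with one pair of coefficients $\pm\beta^j$ for each $0\le j<r$. Those with positive coefficients are supported on $\{\lambda=0\}$, and the others on $\{\lambda=1\}$.

Divide the positive and negative parts of $D_r$ by $\sum_{j<r}\beta^j$ to obtain $\mu_0$ and $\mu_1$. Then (b) holds, and (8) gives (c). The component with $j=0$ has weight at least $1-\beta$, and it turns on each variable with probability at most $1/w$. This gives (d). □

*Parameters.* Let $n$ be large, and put
$$k=\lceil\ln^2n\rceil,\quad u=4rs+1,\quad w=\lfloor n^{1/(4r+1)}/k^{2u+4}\rfloor,\quad v=4rsw,\quad \rho=2kv,\quad G=w^{4rs}.$$
We verify the hypothesis of Lemma 3 for $m=\lfloor G/k^{8rs+5}\rfloor$, which has the required order.

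*Core variables.* Take two copies of the variables of Lemma 11, giving $v$ *core* variables in $s$ parts. Put
$$\nu_y=\mu_y\otimes\mu_{1-y},\qquad \bar\nu=(\nu_0+\nu_1)/2.$$
Applied to the first copy, $\lambda$ recovers $y$. Exchanging the two copies preserves the parts and interchanges $\nu_0$ and $\nu_1$.

*The random distribution.* Choose $s$ families, each consisting of $w^{4r}$ *chunks* of $5k^{2u+3}v$ variables, with all chunks disjoint. They fit among the $n$ variables by the choice of $w$. A *site* is a choice of one chunk from each family, so there are $G$ sites.

Independently for every site and every part $p\in[s]$, do the following.

- For each *layer* $b\in[k]$ and each nonempty $V\subseteq[k^2]$ with $|V|\le u$, create $k\rho+\xi$ *masks* of type $(b,V)$. The *offsets* $\xi$ are independent integers with probabilities proportional to $e^{-\xi^2/(2\rho^2)}$, conditioned on $|\xi|\le k\rho$.
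- Place the masks and the core variables of part $p$ in the site's $p$th chunk by a uniformly random injection. There are at most $4k^{2u+3}v$ masks, so they fit.

These choices determine $Q$. To draw an instance, choose a uniform site, a fair bit $y$, a core string $z\sim\nu_y$, and an independent uniform *colour* in $[k^2]$ for each layer. Write $z$ on the site's core variables. Turn on its masks of type $(b,V)$ exactly when the colour of layer $b$ lies in $V$. Set all other variables to zero.

Copy the terms of $\lambda$ to every site, and merge corresponding blocks. By (a), an instance from one site satisfies no non-default term of another site. The merged list therefore has $r$ blocks and outputs $y$.

*Reduction to column counts.* Under both hypotheses the observed labels are independent fair bits. Given its label $y$, an example has core law $\nu_y$ under the alternative and $\bar\nu$ under the null. Under either hypothesis, each of the following events has probability $o(1)$.

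- Some site receives more than $k$ examples. The probability is at most $G/k!$.
- Some site with at most $k$ examples has no layer in which their colours are all distinct. The probability is at most $G2^{-k}$.
- Some core variable is on in more than $u$ examples of one site. By (d), the probability is at most $Gv(5k^2/w)^{u+1}=O(k^{2u+2}/w)$.

Condition on the sites, labels and colours, with the first two events excluded. Consider a site with $t\ge1$ examples, and its first layer $b$ with distinct colours. For each part $p$ and each nonempty $T\subseteq[t]$ with $|T|\le u$, define two quantities:

- $c(p,T)$ is the number of core variables of part $p$ that are on in exactly the examples of $T$;
- $\xi(p,T)$ is the offset in part $p$ of type $(b,V)$, where $V$ is the set of layer-$b$ colours of the examples in $T$.

The masks of this type are also on in exactly the examples of $T$. Condition further on all offsets other than the $\xi(p,T)$. The conditioned information has the same law under both hypotheses. Given it, the sites are independent, and $\xi$ is independent of $c$.

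Within each chunk, the site's examples form a $t$-row matrix whose columns are in uniformly random order. The matrix can therefore be generated from the number of columns of each nonzero pattern. Outside the third event, these numbers are determined by $c+\xi$ and the conditioned information, in the same way under both hypotheses.

Up to $o(1)$ in variation distance, it thus suffices to compare the vectors $c+\xi$ over all occupied sites. We may also remove the conditioning $|\xi|\le k\rho$. This costs at most $2e^{-k^2/2}$ for each of polynomially many coordinates.

**Lemma 12.** *For a site with $t\le k$ examples and any labels, let $M_0,M_1$ be the null and alternative laws of $c+\xi$, with untruncated offsets. Then*
$$H^2(M_0,M_1):=\sum_x\big(\sqrt{M_0(x)}-\sqrt{M_1(x)}\big)^2=O(k^4\beta^{4r})+n^{-\omega(1)}.$$

**Proof of Lemma 12.** Let $\phi$ be the law of $\xi$. Since $\|c\|_1\le v$ and $\rho=2kv$, every $x$ with $\|x\|_\infty\le2k\rho$ satisfies
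$$\frac{\phi(x-c)}{\phi(x)}=\exp\Big(\frac{\langle x,c\rangle}{\rho^2}-\frac{\|c\|_2^2}{2\rho^2}\Big)\ge e^{-2}.$$
So $M_0\ge e^{-2}\phi$ on this box. Both laws give its complement mass $n^{-\omega(1)}$. Hence
$$H^2\le e^2\sum_x\frac{(M_1(x)-M_0(x))^2}{\phi(x)}+n^{-\omega(1)}.$$

For integer vectors $c,c'$, completing the square gives
$$\sum_x\phi(x-c)\phi(x-c')/\phi(x)=e^{\langle c,c'\rangle/\rho^2}.$$
Expanding the exponential, we obtain
$$\sum_x\frac{(M_1(x)-M_0(x))^2}{\phi(x)}=\sum_{j\ge1}\frac{\|E_1c^{\otimes j}-E_0c^{\otimes j}\|_2^2}{j!\,\rho^{2j}}.\tag{9}$$

Fix $j\le k$, and let $I$ be a $j$-tuple of core variables, with repetitions allowed. The marginal of $\nu_y$ on $I$ has the form $\bar\nu_I+(2y-1)\Delta_I$. By (c), $\|\Delta_I\|_1\le\eta:=2\beta^r$. The two laws of the $t\times j$ submatrix on $I$ differ by
$$\Gamma_I=\bigotimes_{a=1}^t\big(\bar\nu_I+(2y_a-1)\Delta_I\big)-\bar\nu_I^{\otimes t}.$$
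The entry of $E_1c^{\otimes j}-E_0c^{\otimes j}$ at $((p_1,T_1),\dots,(p_j,T_j))$ is the sum of $\Gamma_I(T_1,\dots,T_j)$ over the tuples $I$ whose parts are $p_1,\dots,p_j$.

Let $I'$ be the image of $I$ when the two copies are exchanged. It has the same parts, while $\bar\nu_{I'}=\bar\nu_I$ and $\Delta_{I'}=-\Delta_I$. In the sum we may therefore replace $\Gamma_I$ by $(\Gamma_I+\Gamma_{I'})/2$, in which all terms of odd order in $\Delta_I$ cancel. Since $k\eta\le1$ for large $n$,
$$\|E_1c^{\otimes j}-E_0c^{\otimes j}\|_1\le v^j\sum_{i\ge1}\binom t{2i}\eta^{2i}\le v^j(\cosh(k\eta)-1)\le v^jk^2\eta^2.$$

For $j>k$ we use the trivial bound $2v^j$. As $v\le\rho$, the sum (9) is at most $ek^4\eta^4+4\sum_{j>k}1/j!$, and the last term is $n^{-\omega(1)}$. □

The quantity $H^2$ is subadditive over products, and variation distance is at most $H$. At most $m$ sites are occupied, and
$$mk^4\beta^{4r}=mk^4(4k^2)^{4rs}/G=O(1/k).$$
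The two laws of the sample are thus at distance $o(1)$. Theorem 10 now follows from Lemma 3. □

**Corollary 13.** *For fixed $r,s\ge1$, $\gamma\ge2$ and $0<\varepsilon\le1/8$,*
$$m_0(\mathcal L_r^s;\varepsilon,1/3)=\tilde\Theta\big(n^{4rs/(4r+1)}\big).$$

**Proof.** Combine Theorems 5 and 10. □

In contrast, the deterministic members of $\mathcal L_1^s$ shatter the $\binom ns$ strings of weight $s$. Learning therefore requires $\Omega(n^s)$ examples at every level of the hierarchy.

## 6. Sample complexity bounds for unrestricted lists

**Theorem 14.** *Fix $s\ge1$, and let $\mathcal C$ be the class of all stochastic decision lists with probabilities in $[1/4,3/4]$. Uniformly for $0<\varepsilon\le1/8$,*
$$m_0(\mathcal C;\varepsilon,1/3)=\Omega\Big(\frac{n^s}{\varepsilon\ln^6n}\Big).$$
*This holds even for $P^*\equiv1/2$ and converging lists with $O(\ln n)$ blocks. In particular, (1) is optimal up to logarithmic factors for $n^{-s}\le\varepsilon\le1/8$.*

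**Proof.** Apply Lemma 11 with one part, $r=k=\lceil(s+1)\log_2n\rceil$ and $w=8k^2$. We obtain a list $\lambda$ of single literals on $v=16k^3$ variables. The marginals of $\mu_0$ and $\mu_1$ on any $k$ variables are within $2^{-k}$.

Reserve $s-1$ groups of $\lfloor n/s\rfloor$ variables. An *address* selects one variable from each group, so there are $A=\lfloor n/s\rfloor^{s-1}$ addresses. Put $J=\lfloor n/(2sv)\rfloor$, and reserve further variables $x_{i,j,b}$ for $i\in[v]$, $j\in[J]$ and $b\in\{0,1\}$.

The distribution $Q$ is determined by independent fair bits $\mathrm{key}(a,i,j)$. To draw an instance, choose a fair bit $y$, a string $z\sim\mu_y$, a uniform address $a$, and independent uniform indices $j_1,\dots,j_v\in[J]$. Turn on the variables of $a$ and the variables
$$x_{i,\ j_i,\ z_i\oplus\mathrm{key}(a,i,j_i)}\qquad(i\in[v]),$$
and no others. Replace each literal $z_i$ of $\lambda$ by the terms $a\wedge x_{i,j,1\oplus\mathrm{key}(a,i,j)}$, taken over all $a$ and $j$. The resulting list has $s$ literals per term and $r$ blocks, and it outputs $y$.

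Take $m_*=\lfloor AJ/(4v)\rfloor=\Omega(n^s/\ln^6n)$ examples. Call coordinate $i$ of an example *exposed* if another example has the same address and the same index $j_i$.

By Chernoff's bound, with probability $1-o(1)$ no address occurs more than $J/(2v)$ times. Given such addresses, the coordinates of any one example are exposed independently, each with probability at most $1/(2v)$. The probability that some example has $k$ or more exposed coordinates is then at most
$$m_*\binom vk(2v)^{-k}\le m_*2^{-k}=o(1).$$

Condition on the addresses, indices and labels, with these events excluded. The key bit of an unexposed coordinate is used only once, so the encrypted bit is uniform and independent of the others. Under both hypotheses, the sample can therefore be generated in the same way from the exposed coordinates of the strings $z$. These strings are independent, with law $\mu_y$ under the alternative and $(\mu_0+\mu_1)/2$ under the null. The variation distance is thus at most $m_*2^{-k}+o(1)=o(1)$.

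Add label noise as in Lemma 3. Next, replace the default rule by one rule for each positive literal, all carrying the old default probability, followed by $(\mathbf{true},1/2)$. The list changes only at the zero vector. It is $\frac12$-converging with at most $r+1$ blocks.

Finally, give mass $8\varepsilon$ to $Q$ and the remaining mass to the zero vector. The divergence from the fair coin exceeds $\varepsilon$, and examples at zero carry no information. Among $\lfloor m_*/(16\varepsilon)\rfloor$ examples, at most $m_*$ are nonzero with probability $1-o(1)$. The two laws remain at distance $o(1)$, which proves the bound. □

## 7. Conclusion

A converging list with a bounded number of blocks can be detected from polynomially fewer examples than are needed to learn it. The ratio is $n^{s/(4r+1)}$ up to logarithmic factors. With logarithmically many blocks, no test improves on the MDL bound by more than logarithmic factors in the range of Theorem 14.

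Three questions are not settled here.

1) *Can the exponent be attained efficiently for $r\ge2$?* Step 2 of the algorithm searches over sets of terms. All the other steps take polynomial time.

2) *What happens without convergence?* An early block may then agree with $P^*$ on a set of large mass, and Lemma 6 fails. Theorem 10 still applies, but we have no matching upper bound.

3) *Does the hierarchy persist when $Q$ is known?* Both lower bounds keep the structure of $Q$ secret, so neither applies in that setting.
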